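\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimal Convergence of Gibbs Sampling from the\\ All-Ones Initialization on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs sampling is the standard local algorithm for sampling from a graphical model. For the ferromagnetic Ising model on a random $d$-regular graph with $n$ vertices, it needs $O(n\log n)$ updates above the critical temperature. Below that temperature the model has two modes, and worst-case mixing takes exponential time. Starting from a constant configuration is expected to restore the optimal rate, but the best bound covering the whole low-temperature range has been $n^{3/2+o(1)}$. In this paper, we show that $\Theta(n\log n)$ updates are necessary and sufficient from this initialization, for every $d\ge3$ and every temperature below the critical one. The proof adapts the argument by which belief propagation, started from all ones, reaches the optimum of the Bethe free energy.
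\end{abstract}

\section{Introduction}

A Markov random field describes a high-dimensional distribution through interactions along the edges of a graph. The basic example is the ferromagnetic Ising model. On a graph $G=(V,E)$ with $n$ vertices and at inverse temperature $\beta>0$, it is the distribution
\begin{equation}
\mu(\sigma)=\frac1Z\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v\Big),\qquad\sigma\in\{\pm1\}^V .
\end{equation}

Inference and learning in such models are commonly done by Gibbs sampling, or Glauber dynamics, which redraws one spin at a time given the others. Random $d$-regular graphs are a standard sparse test case. Let $\beta_c=\tanh^{-1}(1/(d-1))$. For $\beta<\beta_c$ the sampler mixes in $O(n\log n)$ updates \cite{MS}. For $\beta>\beta_c$ the distribution has two modes, and passing between them takes exponential time. Special-purpose algorithms avoid this bottleneck \cite{JS,GJ}. A simpler remedy is to keep the sampler and start it from all $+1$ or all $-1$, chosen by a fair coin.

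Variational methods have the same difficulty, in the form of several local optima, and there the remedy is understood. Koehler \cite{K}, building on Dembo and Montanari \cite{DM}, proved that belief propagation (BP) started from all ones finds the global optimum of the Bethe free energy of a ferromagnet. Chen and Vasal \cite{CV} pursue this argument on graphs with motifs. Its key idea is that the iterates remain \emph{pre-fixpoints} of a monotone concave map, and that at such points all coordinates of the gradient have the same sign. We ask whether the all-ones initialization also gives Gibbs sampling its optimal speed, for every $\beta>\beta_c$.

\medskip
\noindent\textbf{Related work and our contribution}
\medskip

Gheissari and Sinclair \cite{GS} proved the $O(n\log n)$ bound on random regular graphs for sufficiently large $\beta$. They expected the spatial mixing property behind their proof to persist down to $\beta_c$. Gheissari, Sly and Sohn \cite{GSS} reached $\beta\gtrsim(\log d)/d$. Li and Sly \cite{LiS} reached $\beta\ge C_0/d$ for $d\ge7$ and a large constant $C_0$, and Paliy and Sohn \cite{PS} treated $C_0/d\le\beta\le1/(16\sqrt d)$ for large $d$. These three papers allow any sufficiently biased start, which we do not consider. Galanis and \v Stefankovi\v c \cite{GaS} covered all $d\ge3$ and $\beta>\beta_c$, with a bound of $n^{3/2+o(1)}$ updates from all ones.

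In this paper, we prove the optimal bound $\Theta(n\log n)$ for all $d\ge3$ and $\beta>\beta_c$ (Theorem~\ref{thm}). We use the method of \cite{K,CV}, though none of their statements. The density of the sampler's law is an increasing function, a property familiar from Peres and Winkler \cite{PW}. Its discrete gradient therefore has one sign, and the $\ell_1$ norm of this gradient is linear in the density. Our main observation is that, by reversibility, this norm contracts as soon as the effect of flipping a \emph{single} spin dies out. In comparison, the argument of \cite{LiS} controls all small sets of flipped spins. For a single spin, the concavity of the BP map suffices throughout $\beta>\beta_c$.

We rely on three substantial published results, which are stated where they are used: a log-Sobolev inequality on trees \cite{MSW}, the Bethe lower bound \cite{R}, and polynomial mixing of the Swendsen--Wang chain \cite{GJ,FGW}. Combining a log-Sobolev inequality with finite speed of propagation is a known technique; see \cite{LS13}. To identify the limit of the chain we use a crude weak Poincar\'e inequality and annealing, in the spirit of \cite{HMRW,GaS}.

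\section{Ising Models on Random Regular Graphs}\label{sec:model}

Fix $d\ge3$ and $\beta>\beta_c$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices, with $n$ large. The letters $C,c$ denote positive constants that depend only on $d,\beta$ and may change from line to line. We write $\|\cdot\|$ for total variation distance and $M(\sigma)=\sum_v\sigma_v$. The event that all spins in $S$ equal $+1$ is $+_S$. The configuration $\sigma^{S,\pm}$ is $\sigma$ with the spins in $S$ set to $\pm1$.

We run the Gibbs sampler in continuous time. Each vertex is updated at the rings of a rate-one Poisson clock, so time $t$ corresponds to $nt$ updates on average. The semigroup is $P_t$ and the generator is $\mathcal Lf=\sum_v(\E_vf-f)$, where $\E_v$ is the expectation given all spins other than $\sigma_v$. Let $\partial_vf(\sigma)=\frac12(f(\sigma^{v,+})-f(\sigma^{v,-}))$ and $w_v=1-(\E_v\sigma_v)^2$. The Dirichlet form is
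\begin{equation}\label{eq:dir}
\cE(f,g)=-\mu(f\mathcal Lg)=\sum_v\mu(w_v\,\partial_vf\,\partial_vg).
\end{equation}
We use the same notation for models on subgraphs with external fields. In all of them the total field on a spin is at most $d\beta$ in absolute value, so $w_v\ge c$. Let $\nu_t$ be the law at time $t$ on $G$, started from all ones. Then $\bar\nu_t(\sigma)=\frac12(\nu_t(\sigma)+\nu_t(-\sigma))$ is the law from a constant configuration with a random sign.

We recall the standard monotonicity properties. The conditional law given $\sigma_S$ is stochastically increasing in $\sigma_S$. Chains driven by the same clocks and the same uniform variables preserve the coordinatewise order, and freezing spins at $+1$ can only raise a chain. In particular, $P_t$ maps increasing functions to increasing functions.

Define the \emph{influence} $I_{v,s}=\partial_vP_sM$. It is the expected number of disagreements at time $s$ between the coupled chains started from $\sigma^{v,+}$ and $\sigma^{v,-}$. A disagreement travels only along self-avoiding paths whose clocks ring in order. The expected number of such paths of length at least $r$ with a given endpoint is at most
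\begin{equation}\label{eq:speed}
\sum_{\ell\ge r}\frac{(ds)^\ell}{\ell!}\le\Big(\frac{eds}{r}\Big)^r\qquad(r\ge ds).
\end{equation}
Summing over all $\ell\ge0$ gives $I_{v,s}\le e^{ds}$. Also $I_{v,s}\ge e^{-s}$, the probability that $v$ is not updated.

Next consider BP. Let $\psi(x)=\tanh^{-1}(\tanh\beta\tanh x)$. From all ones, the cavity fields are $x_0=\infty$ and $x_{j+1}=(d-1)\psi(x_j)$. On $[0,\infty)$ the function $\psi$ is bounded, increasing and strictly concave, with $\psi(0)=0$ and $(d-1)\psi'(0)>1$. So there is a unique positive fixed point $x_*$, and
\begin{equation}\label{eq:kappa}
\theta:=\psi'(x_*),\qquad\kappa:=(d-1)\theta<1,\qquad0\le x_j-x_*\le C\kappa^j\quad(j\ge1).
\end{equation}
The edge belief is $b(y,y')\propto e^{\beta yy'+x_*(y+y')}$. Its marginal is $b_1(y)\propto e^{d\psi(x_*)y}$, with mean $m_*>0$. Put $Q(y,y')=b(y,y')/b_1(y)$. Note that
\begin{equation}\label{eq:psi}
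2\psi'(x)=\tanh(x+\beta)-\tanh(x-\beta),
\end{equation}
so $\theta$ is the second eigenvalue of $Q$.

\begin{definition}
A motif is a finite connected simple graph $H$ with degrees at most $d$ and at most one cycle. Its Ising model is
\[
\pi_H(\sigma)\propto\exp\Big(\beta\sum_{uv\in E(H)}\sigma_u\sigma_v+\psi(x_*)\sum_u(d-\deg_Hu)\sigma_u\Big).
\]
\end{definition}

For a tree $T$, the measure $\pi_T$ is the Markov chain on $T$ with marginal $b_1$ and kernel $Q$. Any other motif is a spanning tree $T$ plus one \emph{surplus edge}. In that case $\pi_H/\pi_T$ depends only on the two spins of that edge and lies in $[c,C]$.

Say that a measure $\rho$ \emph{satisfies LS} if $\mathrm{Ent}_\rho(f^2)\le C\sum_u\rho((\partial_uf)^2)$ for all $f$. Martinelli, Sinclair and Weitz \cite{MSW} proved that, at every temperature, the Ising model on the complete $(d-1)$-ary tree with plus boundary satisfies LS, uniformly in the depth. LS passes to products, marginals and limits. Up to a change of constant, it also survives multiplication by a density in $[c,C]$ \cite{HS}.

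Let $\lambda_R$ be the Ising model on the depth-$R$ ball of the $d$-regular tree, with plus spins at depth $R+1$. Deleting the $d$ edges at the root shows that it satisfies LS. Under $\lambda_R$ the root has law proportional to $e^{d\psi(x_R)y}$. A vertex at depth $j$ whose parent has spin $y$ has law proportional to $e^{(\beta y+x_{R+1-j})y'}$. By \eqref{eq:kappa}, each $\pi_T$ is a limit of marginals of $\lambda_R$. Hence every $\pi_H$ satisfies LS.

If one of our models $\rho$, on $N$ spins, satisfies LS, then its Gibbs sampler obeys the following for every initial law $\rho'$ and every $\varepsilon>0$ \cite{Gr,DS}:
\begin{gather}
\KL(\rho'P_t\,|\,\rho)\le e^{-ct}\,\KL(\rho'\,|\,\rho),\label{eq:kl}\\
\|P_tf\|_{L^{1+\varepsilon e^{ct}}(\rho)}\le\|f\|_{L^{1+\varepsilon}(\rho)},\label{eq:hyper}\\
\rho'P_t\le2\rho\quad\text{pointwise, for }t\ge C\log(2N).\label{eq:sup}
\end{gather}

\section{Bethe Free Energy of Random Regular Graphs}

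We use the Bethe free energy to compare $\mu$ with the measures $\pi_H$. Let $q_u$ and $q_{uv}$ be locally consistent beliefs, meaning that $q_{uv}$ has marginals $q_u$ and $q_v$. With $\mathsf H$ denoting entropy, their Bethe free energy is
\[
\Psi(q)=\sum_{uv\in E}\big(\beta\,\E_{q_{uv}}[yy']+\mathsf H(q_{uv})\big)-(d-1)\sum_u\mathsf H(q_u).
\]
Ruozzi \cite{R} proved that the Bethe approximation is a lower bound on the partition function of any binary model with log-supermodular factors. For our model this says that
\begin{equation}\label{eq:ruozzi}
Z\mu(+_S)\ge e^{\Psi(q)}\qquad\text{whenever }q_u(+1)=1\text{ for all }u\in S .
\end{equation}
If every edge carries the same symmetric distribution $q$, with marginal $q_1$, then $\Psi=n\Phi(q)$, where
\[
\Phi(q)=\tfrac d2\big(\beta\,\E_q[yy']+\mathsf H(q)\big)-(d-1)\mathsf H(q_1).
\]
In particular $Z\ge e^{n\Phi(b)}$.

\begin{lemma}\label{lem:phi}
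If $q_1$ has mean $m\ge0$, then $\Phi(q)\le\Phi(b)-c\|q-b\|^2$.
\end{lemma}

\begin{proof}
By continuity we may assume $m<1$. Let $q^x(y,y')\propto e^{\beta yy'+x(y+y')}$, where $x\ge0$ solves $m=\tanh(x+\psi(x))$. It has the same marginals as $q$, so $\Phi(q)=\Phi(q^x)-\frac d2\KL(q\,|\,q^x)$. Moreover,
\[
\frac{\mathrm d}{\mathrm dm}\Phi(q^x)=-d\,x+(d-1)\tanh^{-1}m=(d-1)\psi(x)-x .
\]
This is positive for $0<x<x_*$ and negative for $x>x_*$. Its zero at $x_*$ is simple because $\kappa<1$. So $\Phi(q^x)\le\Phi(b)-c(m-m_*)^2$. Since $\|q^x-b\|\le C|m-m_*|$, Pinsker's inequality completes the proof.
\end{proof}

Given $\sigma$, open each edge with equal end spins independently with probability $p=1-e^{-2\beta}$. Let $\omega$ be the set of open edges, and call its components \emph{clusters}. This is the Edwards--Sokal coupling: if $\sigma\sim\mu$, then given $\omega$ the clusters have independent uniform signs. Let $\delta(k)$ be the probability that $M\ge0$ and some minus cluster has more than $k$ vertices. Balls are always taken as induced subgraphs.

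\begin{lemma}\label{lem:graph}
Let $L\le R$ be integers with $d^{R+2}\le n^{1/5}$. For each isomorphism class of rooted motifs $(H,v)$, fix an event $A_{H,v}$ that is invariant under rooted automorphisms and has $\pi_H(A_{H,v})\le\epsilon$. With probability $1-o(1)$, the graph $G$ satisfies the following.
\begin{enumerate}
\item[(i)] Every ball of radius $R$ is a motif.
\item[(ii)] $Z\le n^Ce^{n\Phi(b)}$.
\item[(iii)] $\mu\big(\big||M|-nm_*\big|>2n^{3/4}\big)\le e^{-n^{1/3}}$.
\item[(iv)] $\delta(k)\le n^Ce^{-ck}$ for all $k\le n^{1/4}$.
\item[(v)] For each $v$, with $H$ its ball of radius $L$, we have $\mu(\sigma_H\in A_{H,v},\,M\ge0)\le n^C(\epsilon+e^{-c\sqrt n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Lemma 2.1]{LS10}. For the rest, generate the graph by a uniform matching of $dn$ half-edges. It is simple with probability at least $c$, and it is then uniform \cite{B}. The \emph{type} $q$ of a matching and a configuration records the fraction $q(y,y')$ of half-edges that have spin $y$ and a partner of spin $y'$. There are $O(n^2)$ types. Let $Z_q$ be the contribution of type $q$ to $Z$. Stirling's formula gives $\E Z_q\le n^Ce^{n\Phi(q)}$. Lemma~\ref{lem:phi}, symmetry and Markov's inequality give (ii).

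Let $\mathbb P_q$ be the uniform law on pairs of type $q$, with $\omega$ drawn as above. All these pairs have the same weight, and $Z\ge e^{n\Phi(b)}$ on simple graphs. So for any event $\mathcal A$ concerning $(G,\sigma,\omega)$,
\begin{equation}\label{eq:plant}
\E_G\,\mu(\mathcal A,\,M\ge0)\le n^C\Big(e^{-c\sqrt n}+\max_{\|q-b\|\le n^{-1/4}}\mathbb P_q(\mathcal A)\Big).
\end{equation}
By Markov's inequality, after increasing $C$ this bound holds without $\E_G$ for any $O(n)$ given events at once, with probability $1-o(1)$. This proves (iii).

Now let $\|q-b\|\le n^{-1/4}$. Under $\mathbb P_q$, reveal $\sigma$ and then reveal at most $\sqrt n$ pairs of the matching, one at a time. The unmatched half-edges of each spin are exchangeable. So, given any history, a specified half-edge of spin $y$ has a partner of spin $y'$ with probability
\begin{equation}\label{eq:step}
Q(y,y')\big(1+O(n^{-1/4})\big).
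\end{equation}

For (iv), explore the cluster of a minus vertex. Each examined half-edge adds a vertex with conditional probability at most $pQ(-1,-1)+o(1)$. By \eqref{eq:psi},
\[
pQ(-1,-1)=\theta\,\frac{e^{-x_*}\cosh(x_*+\beta)}{\cosh\beta}\le\theta<\frac1{d-1}.
\]
A cluster with more than $k$ vertices requires $k$ successes among the first $(d-1)k+1$ trials. By a Chernoff bound this has probability at most $Ce^{-ck}$. Sum over the starting vertex and apply \eqref{eq:plant}.

For (v), explore the ball by breadth-first search, naming vertices and half-edges in order of discovery. There are at most $n^{1/5}$ steps. If the ball is a motif, the outcome of the search is determined by the pair of half-edges, if any, that closes the cycle. So there are at most $n$ such outcomes. Fix one, with motif $H$ and search tree $T$, and fix spins $\tau$ on $H$. Apply \eqref{eq:step} at the steps that discover a vertex of $H$. The probability of this outcome with these spins is at most $C\pi_T(\tau)\le C\pi_H(\tau)$. So the event in (v) has $\mathbb P_q$-probability at most $Cn\epsilon$, and \eqref{eq:plant} applies.
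\end{proof}

\begin{corollary}\label{cor:pin}
Assume (i), (ii) and $d^{L+1}\kappa^{R-L}\le1$. For every ball $U$ of radius $L$,
\[
\mu(+_U)\ge n^{-C}\alpha_U,\qquad\text{where }\alpha_U=b_1(1)\,Q(1,1)^{|U|-1}.
\]
\end{corollary}

\begin{proof}
Write $K_u=\KL(q_u\,|\,b_1)$ and $K_{uv}=\KL(q_{uv}\,|\,b)$. Expanding these and using $x_*=(d-1)\psi(x_*)$ gives
\[
\Psi(q)=n\Phi(b)-\sum_uK_u-\sum_{uv\in E}(K_{uv}-K_u-K_v).
\]
Let $\Lambda$ be the concentric ball of radius $R$, with breadth-first tree $T$. On the vertices and edges of $T$, let $q$ be the marginals of $\pi_T(\cdot\mid+_U)$. This measure and $\pi_T$ both factorize over $T$. So the vertices and edges of $T$ contribute $\KL(\pi_T(\cdot\mid+_U)\,|\,\pi_T)=-\log\alpha_U$ to the two sums.

Put $q_u=b_1$ outside $\Lambda$. On each edge not in $T$, choose a consistent $q_{uv}$ with $\|q_{uv}-b\|\le\|q_u-b_1\|+\|q_v-b_1\|$, by correcting each coordinate with an optimal coupling. Such an edge contributes at most $K_{uv}\le C\|q_{uv}-b\|$. The surplus edge therefore contributes at most $C$. At depth $R$ we have $\|q_u-b_1\|\le\theta^{R-L}$, so the edges leaving $\Lambda$ contribute at most $C(d-1)^R\theta^{R-L}\le C$. All other terms vanish. Now apply \eqref{eq:ruozzi} and (ii).
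\end{proof}

\section{Convergence Landscape}

We now turn to the dynamics. In analogy with \cite{K,CV}, call a law $\nu$ a \emph{pre-fixpoint} if its density $g$ with respect to the stationary measure is increasing. By reversibility $\nu P_t$ has density $P_tg$, so it is again a pre-fixpoint. For increasing $f$, Equation~\eqref{eq:dir} gives
\begin{equation}\label{eq:pre}
\frac{\mathrm d}{\mathrm dt}\,\nu P_t(f)=-\cE(P_tg,f)\le0 .
\end{equation}
The point mass at all ones is a pre-fixpoint. So $g_t=\nu_t/\mu$ has $\partial_vg_t\ge0$ for all $v$, and the weighted $\ell_1$ norm of its gradient is
\[
D(t):=\sum_v\mu(w_v\,\partial_vg_t)=\cE(g_t,M)=-\frac{\mathrm d}{\mathrm dt}\nu_t(M)\in[0,2n].
\]

\begin{lemma}\label{lem:grad}
For all $0\le t\le t'$ and $s,a>0$,
\[
\|\nu_t-\nu_{t'}\|\le\frac12\int_t^{t'}D(u)\,\mathrm du,\qquad
e^{-s}D(t)\le D(t+s)\le aD(t)+2n\sum_v\nu_t(I_{v,s}>a).
\]
\end{lemma}

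\begin{proof}
Since $\partial_vg_t\ge0$ and $\E_v|\sigma_v-\E_v\sigma_v|=w_v$, we have
\begin{equation}\label{eq:abs}
w_v\,\partial_vg_t=\E_v|g_t-\E_vg_t|\le2\,\E_vg_t .
\end{equation}
The equality gives $\mu(|\mathcal Lg_t|)\le D(t)$, which proves the first claim. By reversibility,
\[
D(t+s)=\cE(P_sg_t,M)=\cE(g_t,P_sM)=\sum_v\mu(w_v\,\partial_vg_t\;I_{v,s}).
\]
The weights $w_v\partial_vg_t$ are nonnegative and $e^{-s}\le I_{v,s}\le n$. This gives the lower bound. For the upper bound, split each term according to the event $\{I_{v,s}>a\}$. This event does not depend on $\sigma_v$, so by \eqref{eq:abs} its total weight is at most $2\nu_t(I_{v,s}>a)$.
\end{proof}

So we need the influence of one spin to be small with overwhelming probability. We first prove this on a motif. Let $I^H_{v,s}$ be the influence for the Gibbs sampler of $\pi_H$.

\begin{lemma}\label{lem:motif}
There are constants $\gamma\in(0,\frac12]$ and $c_0>0$ such that, for every rooted motif $(H,v)$ and all $s\ge C$,
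\[
\pi_H\big(I^H_{v,s}>\tfrac12e^{-\gamma s}\big)\le\exp(-e^{c_0s}).
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_H$, and let $P_t$ and $M$ refer to $H$. Fix a spanning tree $T$. Let $B$ be a vertex set that contains the ends of the surplus edge, if there is one, and let $\pi^B=\pi(\cdot\mid+_B)$.

\emph{Step 1: pinning.} We claim that
\begin{equation}\label{eq:far}
\pi^B(\sigma_u)-\pi(\sigma_u)\le C\sum_{z\in B}\theta^{\,\mathrm{dist}_T(z,u)} .
\end{equation}
First consider $\pi_T$, and pin the vertices of $B$ to $+1$ one at a time. By monotonicity of $\psi$, all cavity fields stay in $[x_*,\infty]$, where $\psi'\le\theta$ by concavity. The spins along the path from $z$ to $u$ form a Markov chain. By \eqref{eq:psi}, each step multiplies a difference of means by at most $\theta$. So pinning $z$ raises the mean of $\sigma_u$ by at most $2\theta^{\,\mathrm{dist}_T(z,u)}$, which proves \eqref{eq:far} for $\pi_T$.

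Given $\sigma_B$, the measures $\pi$ and $\pi_T$ coincide. So the left side of \eqref{eq:far} is the $\pi$-mean of the nonnegative function $\pi_T(\sigma_u\mid+_B)-\pi_T(\sigma_u\mid\sigma_B)$. The claim follows from $\pi\le C\pi_T$.

\emph{Step 2: decay on average.} Define $F_t(\sigma)=\frac12\big(P_tM(\sigma^{B,+})-P_tM(\sigma)\big)$, so that $0\le F_t\le|B|e^{dt}$. If $\sigma\sim\pi$, then the law of $\sigma^{B,+}$ is stochastically below $\pi^B$. Hence
\[
2\pi(F_t)\le\sum_u\big(\pi^BP_t(\sigma_u)-\pi(\sigma_u)\big).
\]
Since $\KL(\pi^B\,|\,\pi)\le C|B|$, each term is at most $C|B|e^{-ct}$ by \eqref{eq:kl} and Pinsker's inequality. Since $\pi^B$ is a pre-fixpoint, \eqref{eq:pre} shows that each term also obeys the bound \eqref{eq:far}. Use the first bound for vertices within $T$-distance $j$ of $B$, and the second for the rest. With $j$ a small constant multiple of $t$, rounded down,
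\begin{equation}\label{eq:mean}
\pi(F_t)\le C|B|^2d^{\,j}e^{-ct}+C|B|\kappa^j\le C|B|^2e^{-c_1t},
\end{equation}
where $c_1>0$ depends only on $d$ and $\beta$.

\emph{Step 3: decay with high probability.} Choose $a>0$ with $d^{2a}\le e^{c_1/4}$. Then choose $\eta\in(0,\frac12]$ with $(ed\eta/a)^a\le e^{-d-1}$. Let $B$ be the ball of radius $\lceil as\rceil$ around $v$ in $H$, together with the ends of the surplus edge. Put $F=F_{(1-\eta)s}$. By \eqref{eq:mean}, $\pi(F)\le Ce^{-c_1s/4}$, while $F\le e^{Cs}$. Since $\pi(F^{1+\varepsilon})\le\|F\|_\infty^\varepsilon\,\pi(F)$, there are constants $\varepsilon>0$ and $\gamma\in(0,\frac12]$ with $\|F\|_{L^{1+\varepsilon}(\pi)}\le e^{-3\gamma s}$ for large $s$. By \eqref{eq:hyper} and Markov's inequality,
\begin{equation}\label{eq:tail}
\pi\big(P_{\eta s}F>e^{-2\gamma s}\big)\le\exp(-\gamma s\,\varepsilon e^{c\eta s}).
\end{equation}

Run coupled chains $X^+\ge X^-$ from $\sigma^{v,+}$ and $\sigma^{v,-}$. Let $W$ be their set of disagreements outside $B$ at time $\eta s$. Then $X^+_{\eta s}\le(X^-_{\eta s})^{B\cup W,+}$. So the conditional expected number of disagreements at time $s$ is at most $F(X^-_{\eta s})+|W|e^{ds}$. By \eqref{eq:speed}, $\E|W|\le(ed\eta/a)^{as}\le e^{-(d+1)s}$. Therefore
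\[
I^H_{v,s}(\sigma)\le P_{\eta s}F(\sigma^{v,-})+e^{-s}.
\]
The law of $\sigma^{v,-}$ is at most $C\pi$ pointwise, so \eqref{eq:tail} proves the lemma.
\end{proof}

We now fix the scales. Let $H$ be the ball of radius $L$ around $v$ in $G$, and suppose it is a motif. The samplers of $\mu$ and $\pi_H$ use the same update rule at depths below $L$. Put $r=\lceil e^2ds\rceil$, and separate the vertices within distance $r$ of $v$ from the others. For $L\ge2r$, Equation~\eqref{eq:speed} gives
\begin{equation}\label{eq:local}
|I_{v,s}(\sigma)-I^H_{v,s}(\sigma_H)|\le2e^{-r}+2d^{r+1}e^{-(L-r)}\le e^{-s},
\end{equation}
where the last step holds for $L=\lceil C_1s\rceil$ with a large constant $C_1$. Take $R=C_2L$, with an integer constant $C_2$ so large that $d^{L+1}\kappa^{R-L}\le1$. Finally take $s=c_2\log n$, with $c_2$ so small that $d^{R+2}\le n^{1/5}$. From now on $G$ satisfies Lemma~\ref{lem:graph} for these $L,R$ and the events $A_{H,v}=\{I^H_{v,s}>\frac12e^{-\gamma s}\}$. By Lemma~\ref{lem:motif} we may take $\epsilon=\exp(-n^{c_0c_2})$.

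\begin{lemma}\label{lem:decay}
There is a constant $c_3>0$ such that $D(t)\le n^Ce^{-\gamma t}+2\exp(-n^{c_3})$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix $v$, and let $U\subset\Lambda$ be its balls of radii $L$ and $R$. Let $\mu_\Lambda^+$ be the model on $\Lambda$ with all outside spins equal to $+1$. Embed the breadth-first tree of $\Lambda$ in the $d$-regular tree, root to root. The Hamiltonians of $\mu_\Lambda^+$ and of the corresponding marginal of $\lambda_R$ differ only by bounded terms at the ends of the surplus edge. So the ratio of these measures lies in $[c,C]$, and $\mu_\Lambda^+$ satisfies LS.

Freeze the spins outside $\Lambda$ at $+1$. By monotonicity, \eqref{eq:sup} and \eqref{eq:kappa}, for $t\ge t_0:=C\log n$,
\[
\nu_t(+_U)\le2\mu^+_\Lambda(+_U)\le C\lambda_R(+_U)\le C(1+C\kappa^{R-L})^{|U|}\alpha_U\le C\alpha_U .
\]
The function $\mu(g_t\mid\sigma_U)$ is increasing, so it is largest on $+_U$. There it equals $\nu_t(+_U)/\mu(+_U)$, which is at most $n^C$ by Corollary~\ref{cor:pin}. Thus
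\begin{equation}\label{eq:dom}
\nu_t(\mathcal A)\le n^C\mu(\mathcal A)\qquad\text{for all $t\ge t_0$ and all events $\mathcal A$ determined by }\sigma_U .
\end{equation}

Let $\mathcal B$ be the event that both $\sigma_U$ and $-\sigma_U$ lie in $A_{U,v}$. Since $I_{v,s}(-\sigma)=I_{v,s}(\sigma)$, Equation~\eqref{eq:local} gives $\{I_{v,s}>e^{-\gamma s}\}\subset\mathcal B$. By symmetry $\mu(\mathcal B)\le2\mu(\mathcal B,\,M\ge0)$. So \eqref{eq:dom} and Lemma~\ref{lem:graph}(v) give $\nu_t(I_{v,s}>e^{-\gamma s})\le\exp(-n^c)$. By Lemma~\ref{lem:grad}, for some $c_3>0$,
\[
D(t+s)\le e^{-\gamma s}D(t)+\exp(-n^{c_3})\qquad(t\ge t_0).
\]
Iterate this, using $D\le2n$, $e^{-\gamma s}\le\frac12$ and $t_0+s=O(\log n)$.
\end{proof}

Lemmas~\ref{lem:grad} and~\ref{lem:decay} show that after time $C\log n$ the law barely moves for a stretched-exponential period. To identify this law, it suffices to prove convergence within that period.

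\begin{lemma}\label{lem:slow}
Fix $\zeta\in(0,1/10)$. For large $n$ and all $t\ge\exp(n^{3\zeta})$, we have $\|\bar\nu_t-\mu\|\le\exp(-cn^\zeta)$.
\end{lemma}

\begin{proof}
For $S\subsetneq V$ let $\mu_S=\mu(\cdot\mid+_S)$. Let $P^S_t$ and $\cE_S$ belong to the sampler that keeps $S$ frozen. For $S\ne\emptyset$, let $\delta_S(k)$ be the probability under $\mu_S$ of a minus cluster with more than $k$ vertices. Put $\delta_\emptyset=\delta$.

\emph{Step 1: a weak Poincar\'e inequality.} Let $f$ be arbitrary if $S\neq\emptyset$, and even under $\sigma\mapsto-\sigma$ if $S=\emptyset$. We claim that for $k\ge1$,
\begin{equation}\label{eq:wpi}
\Var_{\mu_S}f\le n^{Ck}\cE_S(f,f)+n^C\delta_S(k)\|f\|_\infty^2 .
\end{equation}
If $S\ne\emptyset$, contract $S$ to one vertex, delete loops, merge parallel edges, and extend $f$ evenly. In both cases $f$ is now an even function of a zero-field Ising model on at most $n$ vertices, with couplings in $[\beta,d\beta]$. For every such model, the Swendsen--Wang chain $\sigma\to\omega\to\sigma'$ has mixing time at most $n^C$ \cite{FGW}, extending \cite{GJ}. Its Dirichlet form is $\E\Var(f\mid\omega)$, so $\Var f\le n^C\,\E\Var(f\mid\omega)$.

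Distinguish the cluster containing $S$, or a largest cluster if $S=\emptyset$. As $f$ is even, fixing the sign of this cluster does not change $\Var(f\mid\omega)$. Suppose all other clusters have at most $k$ vertices. By the Efron--Stein inequality, the total contribution of such $\omega$ is at most
\[
\sum_{W\subset V\setminus S,\ |W|\le k}\mu_S\big[(f(\sigma)-f(\sigma\text{ flipped on }W))^2\big]\le n^{Ck}\cE_S(f,f).
\]
For the last bound, flip the spins of $W$ one at a time. Each flip changes $\mu_S$ by a factor of at most $e^{2d\beta}$.

The remaining $\omega$ have probability at most $4\delta_S(k)$. Indeed, if $S\neq\emptyset$, another large cluster is minus with probability $\frac12$. If $S=\emptyset$, the two largest clusters have opposite signs and $M\ge0$ with conditional probability at least $\frac14$. This proves \eqref{eq:wpi}.

Suppose that $\rho$ has density $f\le K$ with respect to $\mu_S$, with $f$ even if $S=\emptyset$. The spectral theorem gives $\cE_S(P^S_tf,P^S_tf)\le K^2/t$. Hence
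\begin{equation}\label{eq:warm}
\|\rho P^S_t-\mu_S\|\le K\big(n^{Ck}/t+n^C\delta_S(k)\big)^{1/2}.
\end{equation}

\emph{Step 2: a small set that selects the phase.} Let $k=\lceil n^\zeta\rceil$. Draw $k$ vertices independently and uniformly, and let $\mathcal A$ be the event that their spins have positive sum. By Lemma~\ref{lem:graph}(iii) and Hoeffding's inequality, some draw has $\mu(\mathcal A\,\triangle\,\{M\ge0\})\le e^{-ck}$. Let $S_0$ be its vertex set. For $S\supset S_0$, the measure $\mu_S$ stochastically dominates $\mu(\cdot\mid\mathcal A)$. Given $\sigma$, the probability of a large minus cluster is decreasing in $\sigma$. So by Lemma~\ref{lem:graph}(iv),
\[
\delta_S(k)\le3\big(\delta(k)+e^{-ck}\big)\le n^Ce^{-ck}.
\]

\emph{Step 3: annealing.} Start with every vertex frozen at $+1$. Release the vertices outside $S_0$ one at a time, and run the sampler for time $n^{C'k}$ after each release, with $C'$ a large constant. By monotonicity and symmetry, $\mu_S(\sigma_u=1)\ge\frac12$. So $\mu_{S\cup\{u\}}\le2\mu_S$, and \eqref{eq:warm} applies at each stage with $K=2$. Adding the errors, at a time $t_1\le n^{C'k+1}$ the law of this process is within $e^{-ck}$ of $\mu_{S_0}$. Also $\mu_{S_0}\le2^k\mu$.

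This process dominates the ordinary sampler. The event $\{g_{t_1}>4^k\}$ is increasing and has $\mu$-probability at most $4^{-k}$. So its $\nu_{t_1}$-probability is at most $2^{-k}+e^{-ck}$. It follows that $\bar\nu_{t_1}$ is within $e^{-ck}$ of a law with an even density bounded by $2\cdot4^k$. Apply \eqref{eq:warm} to that law, with $S=\emptyset$ and with $k^2\le n^{1/4}$ in place of $k$. By Lemma~\ref{lem:graph}(iv), after a further time $n^{C'k^2}$ its distance from $\mu$ is at most $e^{-k}$. The total time is less than $\exp(n^{3\zeta})$, and the distance from $\mu$ never increases.
\end{proof}

The main theorem follows by combining Lemmas~\ref{lem:grad}, \ref{lem:decay} and~\ref{lem:slow}.

\begin{theorem}\label{thm}
Let $d\ge3$ and $\beta>\beta_c$. There are $C,c>0$ such that, with probability $1-o(1)$ over the random $d$-regular graph,
\begin{align*}
\|\bar\nu_t-\mu\|&\le n^Ce^{-ct}+e^{-n^c}&&\text{for all }t\ge0,\\
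\|\nu_t-\mu(\cdot\mid M>0)\|&\le n^Ce^{-ct}+e^{-n^c}&&\text{for }0\le t\le e^{n^c}.
\end{align*}
Both distances are $1-o(1)$ for $t\le(\log n)/(10d)$. In particular, any constant or inverse-polynomial accuracy is reached in time $\Theta(\log n)$, that is, in $\Theta(n\log n)$ updates.
\end{theorem}

\begin{proof}
Choose $\zeta<\min(1/10,c_3/3)$ and put $t_*=\exp(n^{3\zeta})$. For $t\ge t_*$ the first bound is Lemma~\ref{lem:slow}. For $t\le t_*$, the three lemmas give
\[
\|\bar\nu_t-\mu\|\le\frac12\int_t^{t_*}D(u)\,\mathrm du+\|\bar\nu_{t_*}-\mu\|\le n^Ce^{-\gamma t}+t_*e^{-n^{c_3}}+e^{-cn^\zeta},
\]
which proves it in this case too.

For the second bound, couple the sampler above a chain started from $\mu(\cdot\mid M>0)$. The law of the lower chain is at most $3\mu$ at all times. To reach $\{M\le0\}$, it must make an update while $|M|\le2$. So Lemma~\ref{lem:graph}(iii) gives $\nu_t(M\le0)\le3nt\,e^{-n^{1/3}}$. For $\mathcal A\subset\{M>0\}$ we have $\nu_t(\mathcal A)\le2\bar\nu_t(\mathcal A)$ and $2\mu(\mathcal A)\le\mu(\mathcal A\mid M>0)$. Hence
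\[
\|\nu_t-\mu(\cdot\mid M>0)\|\le\nu_t(M\le0)+2\|\bar\nu_t-\mu\|,
\]
and the second bound follows after adjusting the constants.

Finally, let $t\le(\log n)/(10d)$ and $t'=\log^2n$. We have $D(0)=n(1-\tanh d\beta)$, so Lemma~\ref{lem:grad} gives $\nu_t(M)-\nu_{t'}(M)\ge cne^{-t}\ge cn^{29/30}$. The second bound and Lemma~\ref{lem:graph}(iii) give $\nu_{t'}(M)\ge nm_*-3n^{3/4}$. Let $(X_u)$ be the sampler started from all ones. The martingale $P_{t-u}M(X_u)$, $0\le u\le t$, jumps at rate at most $n$ and by at most $2e^{dt}$. So $\Var_{\nu_t}M\le4nte^{2dt}\le n^{1.3}$. By Chebyshev's inequality, $M\ge nm_*+n^{0.9}$ with $\nu_t$-probability $1-o(1)$. By Lemma~\ref{lem:graph}(iii), the event $|M|\ge nm_*+n^{0.9}$ has probability $o(1)$ under both $\mu$ and $\mu(\cdot\mid M>0)$. This proves the lower bounds.
\end{proof}

\end{document}
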